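# What Does Function Sharing Reveal About the Aggregate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the function sharing protocol of Gade and Vaidya, neighboring agents exchange random functions that cancel in the sum, and then run distributed gradient descent. Because these masks cancel, existing guarantees concede the aggregate objective to the adversary. For common losses the aggregate determines the feature vector of every record. We show that this concession is unnecessary. With Matérn Gaussian masks in dimension at least two, the agents approach the minimizer from different directions and never evaluate a mask at the same point. For problems with a nondegenerate interior minimizer, we determine exactly what the entire infinite execution discloses. When the good agents are connected, it is compatible with every admissible problem that has the same minimizer. Statistically, two smooth problems produce mutually absolutely continuous executions if they share the minimizer and the aggregate Hessian there, and mutually singular executions otherwise. The Hessian leaks because the algorithm avoids saddle points, and no other choice of Gaussian masks protects it in general.

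## 1 Introduction

In distributed learning, several agents minimize the sum of their private loss functions by exchanging estimates over a network. These estimates expose gradients, and gradients expose data. Gade and Vaidya [1] proposed a simple remedy. Each agent sends a random function to each neighbor, subtracts what it sent from its objective, and adds what it received. The sum is unchanged, so distributed gradient descent still finds the exact minimizer.

The same invariance appears to limit the method. The privacy proof in [1] gives the adversary all the obfuscated functions, whose sum is the aggregate objective. It therefore compares only problems with the same aggregate. An actual adversary, however, sees each obfuscated function only where its owner evaluates it. This report asks: *"How much of the aggregate objective does an execution of function sharing actually disclose?"*

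Earlier approaches fall into two groups. Cryptographic methods can disclose only the output, given an honest majority [8], or can protect the iterations under computational assumptions [9]. They replace or modify the iteration itself. Among non-cryptographic methods, independent functional perturbation gives differential privacy but moves the minimizer [10]. Zero-sum perturbation keeps the minimizer, and has been studied for polynomial objectives [2, 4] and orthogonal expansions [5].

The closest statistical result is due to Gupta, Gade, Chopra and Vaidya [4]. They bound the divergence between executions whose polynomial coefficients have the same sum over the good agents. They identify disclosure of the minimizer alone as the ideal, and set it aside as difficult. In the analysis of a related primal-dual scheme by Yu et al. [6], the adversary obtains sums and successive differences of gradients. Zhang, Gao and Wang [7] design a different algorithm and argue, by counting equations and unknowns, that gradients away from the optimum cannot be solved for. That conclusion is closest in spirit to our Theorem 1. We know of no earlier result showing that zero-sum masks hide their own sum.

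We use several known ideas. Hall, Rinaldo and Wasserman [11] calibrated Gaussian process noise by a reproducing kernel norm. Lemma 5 is a Gaussian form of the Kabanov–Liptser–Shiryaev criterion [12]. Lemma 6 is a nonconvergence result in the tradition of Pemantle [13]. Proving consistency through a Gaussian prior follows Sternby [14]. The Hessian leak has an analogue in slope estimation for stochastic approximation [15].

### 1.1 Contributions

We leave the algorithm of [1] unchanged and specify the law of its masks. The coalition may be a majority, provided each good agent has a good neighbor.

1. We find all problems compatible with an execution, which is the privacy notion of [1]. If the good agents are connected, only the minimizer is disclosed (Theorem 1).
2. We prove a statistical dichotomy. Two executions have equivalent laws exactly when the minimizer, and the gradient and Hessian there of each connected group's sum, agree. Otherwise their laws are singular (Theorems 2 and 3).
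3. We show that no Gaussian mask law removes the Hessian leak (Theorem 4).

### 1.2 Organization

Section 2 gives the problem, adversary model and definitions. Section 3 describes the algorithm and masks. Section 4 contains the results and proofs.

### 1.3 Notation

Agents $1,\dots,S$ form a connected graph with bidirectional links, and $\mathcal N_i$ is the set of neighbors of $i$. For $y=(y^1,\dots,y^S)\in(\mathbb R^D)^S$, write $\bar y$ for the average and $y^\perp=(y^i-\bar y)_i$. We use the norm
$$\|y\|^2=\frac1S\sum_i|y^i|^2=|\bar y|^2+\|y^\perp\|^2 .$$
Matrices of size $S\times S$ act on the agent index. We write $W^s$ for the $L^2$ Sobolev space of order $s$ on $\mathbb R^D$, and fix
$$s=(D+5)/2,\qquad m=\lceil s\rceil .$$

## 2 Problem Formulation

Let $\mathcal F$ be the additive group of functions on $\mathbb R^D$ with locally Lipschitz gradient. On a compact set, these satisfy the gradient assumptions of [1]. An *instance* is a tuple $\mathbf f=(f_1,\dots,f_S)\in\mathcal F^S$. The agents minimize the aggregate $f=\sum_i f_i$ over a set $\mathcal X$. For a set $C$ of agents, put $f_C=\sum_{i\in C}f_i$.

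**Assumption 1** (Decision set). $D\ge2$, and $\mathcal X$ is compact and convex, with nonempty interior and $C^1$ boundary. A ball is an example.

**Definition 1** (Regular and smooth instances). An instance is *regular* if every $f_i$ is $C^2$, the aggregate is convex on $\mathcal X$, and it has an interior minimizer $x^*$ with
$$H:=\nabla^2f(x^*)\succ S\theta I .$$
An instance is *smooth* if every $f_i$ is $C^m$.

Here $\theta\ge0$ is the step size constant in Assumption 2. It is zero for steps $c(k+1)^{-a}$ with $1/2<a<1$.

### 2.1 Adversary Model

A coalition $\mathcal A$ follows the protocol and pools its observations. The other agents are *good*, and a link is good if both its ends are. The connected components left after deleting $\mathcal A$ are called *groups*. We assume that every group has at least two agents.

The coalition knows the graph, the parameters of the algorithm and its own objectives. Its *view* consists of the masks on its links, together with the states and obfuscated gradients of **every agent at every iteration**. As in the privacy discussion of [1], gradients are observed exactly. We write $P_{\mathbf f}$ for the law of the view.

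The coalition's objectives are the same in any two instances being compared. Accordingly, a *perturbation* is a tuple $\mathbf h\in\mathcal F^S$ with $h_i=0$ for $i\in\mathcal A$.

### 2.2 Privacy Definitions

**Definition 2** (Compatibility, after [1]). A view is *compatible* with $\mathbf f'$ if some choice of masks in $\mathcal F$ produces that view on instance $\mathbf f'$.

Compatibility ignores the probabilities of the masks, so we also compare laws. Two laws are *equivalent* if they have the same null sets. In that case no test can identify one with positive probability while never erring under the other. They are *singular* if some test separates them without error. They are *$(\varepsilon,\delta)$-indistinguishable* if $P(E)\le e^\varepsilon P'(E)+\delta$ for every event $E$, and likewise with $P,P'$ exchanged.

**Definition 3** (Summary). The *summary* of a regular instance is
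$$\Sigma(\mathbf f)=\Big(x^*,\ \big(\nabla f_C(x^*),\nabla^2f_C(x^*)\big)_{C\text{ a group}}\Big).$$

With a single group, the coalition can compute the summary from $(x^*,H)$, and conversely.

#### A Motivating Example

In Poisson regression, a record $(a,y)$ contributes the loss $e^{\langle a,x\rangle}-y\langle a,x\rangle$. The exponentials with distinct $a\ne0$ are linearly independent modulo affine functions. Hence the aggregate determines every nonzero feature vector in the pooled dataset. A guarantee that concedes the aggregate can hide who owns these vectors, but cannot hide the vectors.

By contrast, $(x^*,H)$ consists of the fitted coefficients and the observed information matrix. Suppose there is one group, $\theta=0$, all responses equal $1$, and $0$ is interior to $\mathcal X$. Stack the good agents' feature vectors as the rows of a matrix $A$ of full column rank. Then $x^*=0$ and the group Hessian is $A^{\mathsf T}A$. Every dataset $OA$, with $O$ orthogonal, has the same summary. By Theorem 2, all these datasets produce equivalent laws.

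## 3 The Function Sharing Algorithm

For a family $R=(R_{ij})$ of functions indexed by directed links, define
$$(\partial R)_i=\sum_{j\in\mathcal N_i}(R_{ji}-R_{ij}).$$

**Algorithm 1** (Gade and Vaidya [1]).

1. Each agent $i$ securely sends a mask $R_{ij}$ to each neighbor $j$.
2. Each agent forms $\hat f_i=f_i+(\partial R)_i$.
3. For $k=0,1,\dots$, the agents compute
$$v_k=Bx_k,\qquad g_k^i=\nabla\hat f_i(v_k^i),\qquad x_{k+1}^i=\mathcal P_{\mathcal X}[v_k^i-\alpha_kg_k^i].$$

Here $\mathcal P_{\mathcal X}$ is Euclidean projection. We call the $v_k^i$ *query points*. Note that $\sum_i\hat f_i=f$.

**Assumption 2** (Weights and steps).

- (A) $B$ is doubly stochastic, respects the graph, and has pairwise distinct rows. Moreover $\beta:=\|B-\frac1S\mathbf 1\mathbf 1^{\mathsf T}\|<1$.
- (B) The initial state $x_0\in\mathcal X^S$ is fixed, and $v_0^1,\dots,v_0^S$ are distinct.
- (C) $\alpha_k>0$, $\alpha_k\to0$, and $1/\alpha_{k+1}-1/\alpha_k\to\theta\in[0,\infty)$.

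The weights and steps simulated in [1] satisfy (A) and (C). Condition (C) implies
$$\sum_k\alpha_k=\infty,\qquad \alpha_k/\alpha_{k+1}=1+\theta\alpha_k+o(\alpha_k).\tag{1}$$

### 3.1 Generating the Functions $R_{ij}$

Unless stated otherwise, the masks are independent centered Gaussian fields with the Matérn-$5/2$ covariance
$$\sigma^2(1+r+r^2/3)e^{-r},\qquad r=|x-y|,$$
for any fixed $\sigma>0$. As in [1], functions are transmitted exactly, and we do not study bit complexity. We use the following standard facts.

- **(G1)** The sample paths are $C^2$ [16]. In particular, they belong to $\mathcal F$.
- **(G2)** The spectral density is proportional to $(1+|\omega|^2)^{-s}$, so the Cameron–Martin space is $W^s$, with an equivalent norm [17, Cor. 10.13]. Translation by an element of this space preserves null sets [18, Thm. 2.4.5].
- **(G3)** The distinct partial derivatives of order at most two, at finitely many distinct points, have a nondegenerate joint law. Indeed, the spectral density is positive, and the functions $\omega^\gamma e^{\mathrm i\langle\omega,x\rangle}$ are linearly independent for distinct pairs $(\gamma,x)$.
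- **(G4)** The Gaussian conditioning formulas remain valid when each observed linear functional is chosen from earlier observations. By induction, the conditional law given the past is Gaussian, and under that law the next functional is fixed.

## 4 Convergence Analysis and Privacy Results

Assumptions 1 and 2 hold throughout.

### 4.1 Convergence Analysis

The first lemma is essentially from [3]. We include a proof for our step sizes.

**Lemma 1.** For a regular instance and any masks in $\mathcal F$, all states and query points converge to $x^*$.

*Proof.* Gradients are bounded on $\mathcal X$, so $x_{k+1}=Bx_k+O(\alpha_k)$. Thus $\|x_{k+1}^\perp\|\le\beta\|x_k^\perp\|+O(\alpha_k)$, and (1) gives $\|x_k^\perp\|=O(\alpha_k)$.

Convexity, compactness and $H\succ0$ give $\langle\nabla f(x),x-x^*\rangle\ge\mu|x-x^*|^2$ on $\mathcal X$ for some $\mu>0$. Put $V_k=\|(x_k^i-x^*)_i\|^2$. Projection and averaging are nonexpansive and the gradients are Lipschitz, so
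$$V_{k+1}\le V_k-\frac{2\alpha_k}S\langle\nabla f(\bar x_k),\bar x_k-x^*\rangle+O(\alpha_k^2)\le\Big(1-\frac{2\mu\alpha_k}S\Big)V_k+O(\alpha_k^2).$$
Since $\alpha_k\to0$ and $\sum\alpha_k=\infty$, we get $V_k\to0$. ∎

Privacy depends on how the agents converge. They never meet, and they arrive along different rays.

**Lemma 2.** For every instance, almost surely the points $v_k^i$, over all pairs $(i,k)$, are distinct.

*Proof.* Suppose the query points through time $k$ are distinct, and first regard them as fixed. Consider a combination $\sum_{i,\,l\le k}\langle c_{il},g_l^i\rangle$. The mask $R_{ji}$ contributes
$$\sum_l\langle c_{il},\nabla R_{ji}(v_l^i)\rangle-\sum_l\langle c_{jl},\nabla R_{ji}(v_l^j)\rangle .$$
By (G3), this has positive variance if some $c_{il}\ne0$. Every agent has a neighbor and the masks are independent, so the covariance of $(g_0,\dots,g_k)$ is nonsingular. By (G4), $g_k$ has a density given $g_0,\dots,g_{k-1}$.

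Each fiber of $\mathcal P_{\mathcal X}$ is a point or a half-line, and is therefore null because $D\ge2$. Hence $x_{k+1}^j$ has no atoms, even given the past and the other agents' gradients at time $k$.

A new coincidence at time $k+1$ is an equation $\sum_jc_jx_{k+1}^j=y$. Here $y$ is determined by the past, and $c\neq0$ is a row of $B$ or a difference of two rows. Each such equation has probability zero. Induction on $k$ completes the proof. ∎

**Lemma 3.** For a regular instance, almost surely the limits
$$w^i=\lim_{k\to\infty}\frac{v_k^i-x^*}{\alpha_k}$$
exist, and $w^i,w^j$ are linearly independent whenever $i\ne j$.

*Proof.* Put $p^i=\nabla\hat f_i(x^*)$ and $A_i=\nabla^2\hat f_i(x^*)$. Then $\sum p^i=0$ and $\sum A_i=H$. By Lemma 1, $g_k\to p$ and the projection is eventually inactive. From then on,
$$v_{k+1}=B(v_k-\alpha_kg_k).\tag{2}$$

The tuples $u_k=v_k^\perp/\alpha_k$ satisfy $u_{k+1}=(\alpha_k/\alpha_{k+1})B(u_k-g_k^\perp)$. Since $B$ is a contraction on zero-sum tuples,
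$$u_k\to u:=-B(I-B)^{-1}p,$$
where the inverse is taken on that subspace.

Next put $\xi_k=(\bar v_k-x^*)/\alpha_k$. Taylor expansion gives
$$\sum_ig_k^i=\alpha_k\Big(H\xi_k+\sum_iA_iu^i+o(1)(1+|\xi_k|)\Big).$$
Let $\xi=-(H-S\theta I)^{-1}\sum_iA_iu^i$. Averaging (2) and using (1), we obtain
$$\xi_{k+1}-\xi=\Big(I-\frac{\alpha_k}S(H-S\theta I)\Big)(\xi_k-\xi)+o(\alpha_k)(1+|\xi_k|).$$
Thus $|\xi_{k+1}-\xi|\le(1-c\alpha_k)|\xi_k-\xi|+o(\alpha_k)$ eventually, for some $c>0$. So $\xi_k\to\xi$, and $w^i=\xi+u^i$.

On a connected graph, $\partial$ maps onto the zero-sum tuples. By (G3), the pair $(p,A)$ therefore has a density on the affine space $\{\sum p^i=0,\ \sum A_i=H\}$, with the $A_i$ symmetric. Rows $i$ and $j$ of $B$ differ by a nonzero zero-sum vector. Hence $u^i\ne u^j$ almost surely.

Fix such a $p$. Adding a symmetric matrix $Q$ to $A_i$ and subtracting it from $A_j$ changes $\sum_l A_lu^l$ by $Q(u^i-u^j)$, which can be any vector. So $\xi$ has a conditional density on $\mathbb R^D$. As $D\ge2$, almost surely $w^i=\xi+u^i$ lies off the line spanned by $u^i-u^j=w^i-w^j$. This proves the independence. ∎

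### 4.2 Privacy Guarantees

Since the trajectories are separated, a change in the aggregate can be divided between two agents so that each receives its part only where it never queries.

Let $\mathcal K(x^*)$ be the space of smooth perturbations satisfying $\nabla h_C(x^*)=0$ and $\nabla^2h_C(x^*)=0$ for every group $C$. Let $\|\mathbf h\|_m$ be the largest absolute value of a partial derivative of order at most $m$ of any $h_i$, within distance $1$ of $\mathcal X$.

**Lemma 4.** Let $\mathbf f$ be regular. Almost surely, the following hold simultaneously for all perturbations $\mathbf h$.

(a) If $\nabla h_C(x^*)=0$ for every group, there is a family $\psi$ of functions in $\mathcal F$, zero except on good links, such that
$$\nabla(\partial\psi)_i(v_k^i)=\nabla h_i(v_k^i)\quad\text{for all }i,k.\tag{3}$$

(b) If $\mathbf h\in\mathcal K(x^*)$, one can also require $\|\psi_{ij}\|_{W^s}\le c\|\mathbf h\|_m$ on every link. The finite constant $c$ depends on the view but not on $\mathbf h$.

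*Proof.* Fix a view satisfying Lemmas 2 and 3. We treat each group $C$ separately, choosing two agents $i,j\in C$.

*Step 1: a separating function.* By Lemma 3, there is a smooth function on $\mathbb R^D\setminus\{x^*\}$, constant on rays from $x^*$, that equals $0$ on an open cone around $w^i$ and $1$ on an open cone around $w^j$. All but finitely many queries of each of the two agents lie in its own cone.

The remaining queries are distinct, and $x^*$ is the only accumulation point of the queries. We may therefore modify the function in finitely many small disjoint balls away from $x^*$. This gives a function $\chi$, smooth off $x^*$, with three properties:

- $\chi=0$ near every $v_k^i\ne x^*$;
- $\chi=1$ near every $v_k^j\ne x^*$;
- $|\nabla^l\chi(x)|=O(r^{-l})$ for each $l\ge0$, as $r=|x-x^*|\to0$.

*Step 2: splitting the change.* Put $\tilde h=h_C-h_C(x^*)$. Define
$$q_i=h_C(x^*)+\chi\tilde h,\qquad q_j=(1-\chi)\tilde h,$$
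and $q_l=0$ for the other agents of $C$.

Near $x^*$ we have $\tilde h=O(r^2)$, $\nabla\tilde h=O(r)$, and $\nabla^2\tilde h=O(1)$ almost everywhere. By the product rule, the same bounds hold for $\chi\tilde h$. So $\chi\tilde h$ extends to a member of $\mathcal F$ with zero gradient at $x^*$. Consequently
$$\sum_{l\in C}q_l=h_C,\qquad \nabla q_l(v_k^l)=0\quad\text{for all }l\in C\text{ and all }k.$$

Choose a rooted spanning tree of $C$. On the link from a parent to a child, let $\psi$ be the sum of $h_l-q_l$ over the child's subtree. Set $\psi=0$ on the other links. Then $(\partial\psi)_l=h_l-q_l$ for all $l\in C$, which proves (a).

*Step 3: the Sobolev bound.* Multiply $\psi$ by a fixed smooth cutoff that equals $1$ near $\mathcal X$ and is supported within distance $1$ of it. This preserves (3). Since $m\ge s$, the bound is immediate for every term except $\chi\tilde h$ near $x^*$.

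When $\mathbf h\in\mathcal K(x^*)$, we have $|\nabla^l\tilde h|\le c\|\mathbf h\|_m\,r^{3-l}$ for $l\le m$ and $r\le1$. The same holds for $\chi\tilde h$, with another constant. Use a smooth dyadic partition of unity to split $\chi\tilde h$ near $x^*$ into pieces $\phi_n$ supported where $r\asymp2^{-n}$. Then
$$\|\phi_n\|_{L^2}\le c\|\mathbf h\|_m2^{-n(3+D/2)},\qquad \|\phi_n\|_{W^m}\le c\|\mathbf h\|_m2^{-n(3+D/2-m)}.$$
The interpolation inequality $\|\phi\|_{W^s}\le\|\phi\|_{L^2}^{1-s/m}\|\phi\|_{W^m}^{s/m}$ gives
$$\|\phi_n\|_{W^s}\le c\|\mathbf h\|_m2^{-n(3+D/2-s)}=c\|\mathbf h\|_m2^{-n/2}.$$
Summing over $n$ proves (b). ∎

**Theorem 1** (Compatible instances). Let $\mathbf f$ be regular. Almost surely, the instances $\mathbf f'\in\mathcal F^S$ compatible with the view are exactly those satisfying
$$\nabla f'_C(x^*)=\nabla f_C(x^*)\quad\text{for every group }C.$$
In particular, if there is one group, an instance with convex aggregate is compatible exactly when it is minimized at $x^*$.

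*Proof.* Suppose the gradients agree, and apply Lemma 4(a) to $\mathbf h=\mathbf f'-\mathbf f$. Run $\mathbf f'$ with masks $R-\psi$. By (3) and induction on $k$, all gradients and states are unchanged. The coalition's masks are also unchanged.

Conversely, every execution that produces this view satisfies
$$\nabla f'_C(x^*)=\lim_k\sum_{i\in C}g_k^i-\sum_{i\in C}\ \sum_{j\in\mathcal N_i\cap\mathcal A}\nabla(R_{ji}-R_{ij})(x^*),\tag{4}$$
because the masks inside $C$ cancel at the common limit point. The right side depends only on the view.

With one group, the condition reads $\nabla f'(x^*)=0$. ∎

We now turn to the law of the view. Let $\mathbb H$ be the direct sum of the Cameron–Martin spaces of the good links. For a view and a perturbation, define
$$J(\mathbf h)=\inf\{\|\psi\|_{\mathbb H}^2:\ \psi\in\mathbb H\text{ satisfies (3)}\}\in[0,\infty].$$
Note that $J(t\mathbf h)=t^2J(\mathbf h)$ for every real $t\ne0$.

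**Lemma 5.** Let the masks be any independent centered Gaussian elements of $C^1(\mathbb R^D)$. For any instance and perturbation, put $P=P_{\mathbf f}$, $P'=P_{\mathbf f+\mathbf h}$ and $J=J(\mathbf h)$.

(a) If $P(E\cap\{J<\infty\})>0$, then $P'(E)>0$.

(b) If $P(J=\infty)=1$, then $P$ and $P'$ are singular.

(c) If $0<b\le1$, $0<\delta<1$ and $P(J>b)\le\delta^2/16$, then $P,P'$ are $(\varepsilon,\delta)$-indistinguishable with $\varepsilon=b/2+\sqrt{2b\log(2/\delta)}$.

*Proof.* The coalition's masks have the same law under $P$ and $P'$. Regard them as observed first. The coalition's own gradients are then the same functions of the past under both laws.

List the scalar coordinates of the good agents' gradients chronologically as $y_n=L_n\hat{\mathbf f}$. The linear functional $L_n$ is determined by the past. Let $\ell_n\in\mathbb H$ represent $\psi\mapsto L_n\partial\psi$. Gram–Schmidt gives
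$$\ell_n=\sum_{r<n}c_{nr}\ell_r+\ell_n^\circ,$$
with the $\ell_n^\circ$ pairwise orthogonal. Put
$$\rho_n=\|\ell_n^\circ\|_{\mathbb H},\qquad d_n=L_n\mathbf h-\sum_{r<n}c_{nr}L_r\mathbf h .$$
These quantities are determined by the past. By (G4), the conditional law of $y_n$ is $N(\mu_n,\rho_n^2)$ under $P$ and $N(\mu_n+d_n,\rho_n^2)$ under $P'$, for a common function $\mu_n$ of the past.

Condition (3) is equivalent to $\langle\ell_n^\circ,\psi\rangle=d_n$ for all $n$. Therefore
$$J=\lim_nJ_n,\qquad J_n=\sum_{r\le n}d_r^2/\rho_r^2,$$
where $0/0=0$ and $d^2/0=\infty$ for $d\ne0$. In particular, $J$ is measurable.

On $\{J_n<\infty\}$, the likelihood ratio after $n$ observations is
$$Z_n=\exp(M_n-J_n/2),\qquad M_n=\sum_{r\le n,\ \rho_r>0}\frac{d_r(y_r-\mu_r)}{\rho_r^2}.$$
On $\{J_n=\infty\}$ the two laws are already singular, and we set $Z_n=0$. Martingale convergence, applied under $(P+P')/2$, shows that $Z_n\to Z$ almost surely under $P$. Here $Z$ is the density of the absolutely continuous part of $P'$.

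Let $\tau=\sup\{n:J_n\le b\}$. This is a stopping time, because $J_{n+1}$ is known at time $n$. The stopped martingale $M_{n\wedge\tau}$ has second moment at most $b$, so it converges. Letting $b\to\infty$ shows that $Z>0$ on $\{J<\infty\}$. This proves (a).

For each $\lambda\neq 0$, the process $\exp(\lambda M_n-\lambda^2J_n/2)$ is a nonnegative supermartingale under $P$, so it is almost surely bounded. On $\{J=\infty\}$ we therefore have
$$Z_n^{1/2}=e^{M_n/2-J_n/8}\,e^{-J_n/8}\to0 .$$
This proves (b).

For (c), the same supermartingales give $P(J\le b,\ M_\infty<-u)\le e^{-u^2/(2b)}$. Hence
$$P(E)\le e^\varepsilon P'(E)+\delta/2+P(J>b).$$
The same inequality holds with $P,P'$ exchanged, since $J(-\mathbf h)=J(\mathbf h)$. Taking $\lambda=2$ gives $\mathbb E_PZ_{n\wedge\tau}^2\le e^b$. By Cauchy–Schwarz,
$$P'(J_n>b)=\mathbb E_P\big[Z_{n\wedge\tau}\mathbf 1_{\{\tau<n\}}\big]\le e^{b/2}P(J>b)^{1/2}\le\delta/2 .$$
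Letting $n\to\infty$ proves (c). ∎

**Theorem 2** (Statistical privacy of the aggregate). Let $\mathbf f$ be smooth and regular.

(a) $P_{\mathbf f}\ll P_{\mathbf f+\mathbf h}$ for every $\mathbf h\in\mathcal K(x^*)$. In particular, smooth regular instances with the same summary have equivalent laws.

(b) For every $\delta\in(0,1)$ there is a finite $\Gamma$, depending on $\mathbf f$, $\delta$ and the protocol, with the following property. For every $\mathbf h\in\mathcal K(x^*)$ with $\Gamma\|\mathbf h\|_m\le1$, the laws $P_{\mathbf f}$ and $P_{\mathbf f+\mathbf h}$ are $(\Gamma\|\mathbf h\|_m,\delta)$-indistinguishable.

*Proof.* By Lemma 4(b) and (G2), almost surely under $P_{\mathbf f}$,
$$\sup\{J(\mathbf h):\mathbf h\in\mathcal K(x^*),\ \|\mathbf h\|_m\le1\}<\infty.\tag{5}$$
Lemma 5(a) gives absolute continuity. If both instances are regular, we may exchange their roles. This proves (a).

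For (b), there is a constant $\Lambda$ such that
$$P_{\mathbf f}\big(J(\mathbf h)>\Lambda\|\mathbf h\|_m^2\big)\le\delta^2/16\quad\text{for all }\mathbf h\in\mathcal K(x^*).$$
Otherwise we could choose $\mathbf h_n$ of unit norm with $P_{\mathbf f}(J(\mathbf h_n)>n)>\delta^2/16$. With positive probability infinitely many of these events would occur, contradicting (5). Now apply Lemma 5(c) with $b=\Lambda\|\mathbf h\|_m^2$, and take $\Gamma=\sqrt\Lambda\,(1+\sqrt{2\log(2/\delta)})$. ∎

**Remark 1** (Strength of the guarantee). Equivalent laws can be far apart in total variation. Part (b) gives closeness for small perturbations over the infinite execution, but we do not obtain an explicit $\Gamma$.

In the previously studied case where every $h_C$ vanishes identically, the family $\psi$ in Lemma 4 does not depend on the view. Then $J(\mathbf h)\le c\|\mathbf h\|_m^2/\sigma^2$ with a deterministic $c$. Lemma 5(c) gives the familiar type of bound, with $\varepsilon\to0$ as $\sigma\to\infty$.

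### 4.3 Loss of Privacy

By Theorem 1, every Hessian is compatible with the view. Nevertheless, the Hessian leaks statistically. If the masks could absorb a change of Hessian, they could absorb every multiple of that change. A suitable multiple turns $x^*$ into a saddle point, to which the algorithm cannot converge.

Write $G_z$ for the event that $v_k^i\to z$ for every $i$.

**Lemma 6.** Let every $f_i$ be $C^2$, with no convexity assumed. If $z$ is interior to $\mathcal X$ and $\nabla^2f(z)$ has a negative eigenvalue, then $P_{\mathbf f}(G_z)=0$.

*Proof.* Put $\bar H=\nabla^2f(z)/S$. Let $T$ be the span of its eigenvectors with negative eigenvalues, and let $\lambda>0$ be the smallest absolute value of these eigenvalues. Fix a unit vector $e\in T$.

*Step 1: localization.* Choose a positive integer $N$ and put $\kappa=\min\{\lambda/(4N),1/S\}$. Choose $K$ such that $\alpha_k\le\kappa(1-\beta)/(3N)$ for all $k\ge K$. Choose a ball $V\subset\mathcal X$ of rational radius centered at $z$, and an open ball $U$ with rational center and radius. Let $E$ be the set of masks for which:

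1. On $V$, every $\nabla^2\hat f_i$ has norm at most $N$ and is within $\lambda/8$ of its value at $z$.
2. $G_z$ occurs, and from time $K$ onward all queries lie in $V$ and the projection is inactive.
3. $v_K^1$ lies in the ball concentric with $U$ of half its radius, and no other query lies in $U$.

By Lemma 2, countably many such sets cover $G_z$ up to a null set. It suffices to show that each $E$ is null.

Take $\phi\in C_c^\infty(U)$ with $\nabla\phi=e$ on the smaller ball. Write $R+t\phi$ for the masks obtained by adding $t\phi$ on one fixed link into agent $1$. We claim that $R$ and $R+t\phi$ cannot both belong to $E$ when $t\ne0$.

*Step 2: two executions separate.* Suppose both belong to $E$, and let $\zeta_k$ be the difference of their query tuples. By condition 3, the executions agree through $v_K$, and
$$\zeta_{K+1}^i=-\alpha_K\,t\,B_{i1}\,e .$$
Neither execution queries $U$ afterward, so both follow the same functions. For $k>K$,
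$$\zeta_{k+1}=B(\zeta_k-\alpha_kA_k\zeta_k).$$
Here $A_k$ is block diagonal, and its $i$th block is an average of $\nabla^2\hat f_i$ along a segment in $V$.

Let $a_k$ and $b_k$ be the lengths of the components of $\bar\zeta_k$ in $T$ and in its orthogonal complement. Let $c_k=\|\zeta_k^\perp\|$. Condition 1 and $\alpha_kN\le1$ give
$$\begin{aligned}
a_{k+1}&\ge(1+\alpha_k\lambda)a_k-\alpha_k\big(\tfrac\lambda8(a_k+b_k)+Nc_k\big),\\
b_{k+1}&\le b_k+\alpha_k\big(\tfrac\lambda8(a_k+b_k)+Nc_k\big),\\
c_{k+1}&\le\beta c_k+\alpha_kN(a_k+b_k+c_k).
\end{aligned}$$
Put $\Psi_k=a_k-b_k-\kappa c_k$. If $\Psi_k>0$, then $b_k<a_k$, and so
$$\Psi_{k+1}-\Psi_k\ge\alpha_ka_k\big(\tfrac\lambda2-2\kappa N\big)+c_k\big(\kappa(1-\beta)-3\alpha_kN\big)\ge0 .$$
Initially $a_{K+1}=\alpha_K|t|/S$, $b_{K+1}=0$ and $c_{K+1}\le\alpha_K|t|/\sqrt S$. Thus $\Psi_{K+1}>0$, and $\Psi_k$ stays bounded away from zero. But both executions converge to $z$, so $\zeta_k\to0$. This contradiction proves the claim.

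*Step 3: conclusion.* The translates $E+t\phi$, $t\in\mathbb R$, are pairwise disjoint. If $E$ had positive probability, all of them would by (G2). That is impossible for uncountably many disjoint sets. ∎

**Theorem 3** (The summary is disclosed).

(a) Smooth regular instances with different summaries have singular laws.

(b) There is a single estimator, using only the view and the coalition's objectives, with the following property. For each value of the minimizer and the group gradients, and Lebesgue-almost every value of the group Hessians, it returns $\Sigma(\mathbf f)$ almost surely on every smooth regular instance with that summary.

*Proof.* (a) The view determines $x^*$ by Lemma 1, and the group gradients by (4). Suppose these agree for $\mathbf f$ and $\mathbf f+\mathbf h$, but $Q=\nabla^2h_C(x^*)\ne0$ for some group $C$.

If the laws are not singular, Lemma 5(b) gives $P_{\mathbf f}(J(\mathbf h)<\infty)>0$. Let $\mathbf h^C$ equal $\mathbf h$ on $C$ and zero elsewhere. Restricting $\psi$ to the links inside $C$ shows that $J(\mathbf h^C)\le J(\mathbf h)$.

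Choose $t$ so that $H+tQ$ has a negative eigenvalue. Under $P_{\mathbf f}$, the event $G_{x^*}$ has probability one and $J(t\mathbf h^C)$ is finite with positive probability. Lemma 5(a) gives $P_{\mathbf f+t\mathbf h^C}(G_{x^*})>0$, contradicting Lemma 6.

(b) Fix an interior point $z$ and vectors $p=(p_C)$. For symmetric matrices $Q=(Q_C)$, define a model instance $\mathbf f^Q$. The coalition keeps its objectives. One agent in each group $C$ holds
$$\langle p_C,x-z\rangle+\tfrac12(x-z)^{\mathsf T}Q_C(x-z),$$
and the other good agents hold zero.

Give the $Q_C$ independent nondegenerate Gaussian priors, independent of the masks. Each observation from $C$ is an affine functional of $Q_C$ and the masks inside $C$. By (G4), after $n$ observations the $Q_C$ are conditionally independent and Gaussian. Their posterior mean $\hat Q_n$ is given by the regression formula, a Borel function of $z$, $p$ and the view. By martingale convergence, the posterior given the whole view is again a product of possibly degenerate Gaussians, with mean $\lim\hat Q_n$.

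By Lemma 6, almost surely on $G_z$ this posterior is supported on
$$\Big\{Q:\ \nabla^2f_{\mathcal A}(z)+\sum_CQ_C\succeq0\Big\}.$$
The support of a Gaussian law is an affine space, and the positive semidefinite cone contains no line. So $\sum_CQ_C$ has zero posterior variance. By independence, so does each $Q_C$. Hence $\hat Q_n\to Q$ almost surely on $G_z$. Fubini's theorem gives, for Lebesgue-almost every $Q$,
$$P_{\mathbf f^Q}\big(G_z\cap\{\hat Q_n\not\to Q\}\big)=0 .$$

Now let $\mathbf f$ be smooth and regular with summary $(z,p,Q)$, for such a $Q$. Theorem 2(a) gives $P_{\mathbf f}\ll P_{\mathbf f^Q}$, and $P_{\mathbf f}(G_z)=1$. So $\hat Q_n\to Q$ almost surely under $P_{\mathbf f}$. The estimator reads $z$ and $p$ from the view and returns them together with $\lim\hat Q_n$. ∎

A different covariance cannot remove this leak. For a symmetric matrix $H$, let $\mathbf f^{H,z}$ be the instance in which one fixed good agent holds $\frac12(x-z)^{\mathsf T}H(x-z)$ and all other agents hold zero.

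**Theorem 4** (Arbitrary Gaussian masks). Let the masks be any independent centered Gaussian elements of $C^1(\mathbb R^D)$ with paths in $\mathcal F$. Let $H\ne H'$ satisfy $H,H'\succ S\theta I$. For Lebesgue-almost every interior point $z$, the instances $\mathbf f^{H,z}$ and $\mathbf f^{H',z}$ have singular laws.

*Proof.* The symmetric matrix $H^{-1/2}(H'-H)H^{-1/2}$ has a nonzero eigenvalue. So $H_t=H+t(H'-H)$ is singular for some real $t\ne0$. Let $e\ne0$ lie in its kernel.

Suppose the laws are not singular at $z$, and put $\mathbf h=\mathbf f^{H',z}-\mathbf f^{H,z}$. By Lemma 5(b), $J(t\mathbf h)$ is finite with positive probability under $\mathbf f^{H,z}$. Lemmas 1 and 5(a) then give
$$P_{\mathbf f^{H_t,z}}(G_z)>0.\tag{6}$$
The instance $\mathbf f^{H_t,z}$ does not change as $z$ moves along a line parallel to $e$, while the events $G_z$ are disjoint. So (6) holds at no more than countably many points of each such line. The set defined by (6) is Borel, because the iterates are jointly measurable in $z$ and the masks. It is null by Fubini's theorem. ∎

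**Remark 2** (Failure scenarios). The protection of the aggregate depends on three features of the setting.

- *Disagreement.* If $B=\frac1S\mathbf 1\mathbf 1^{\mathsf T}$, all agents query the same point. The masks cancel there, and the coalition reads $\nabla f_C$ at every iterate.
- *Nonlinear masks.* With affine masks, or fresh zero-sum vectors added to the gradients, the coalition reads $\sum_{i\in C}\nabla f_i(v_k^i)$ at every iteration.
- *A good neighbor.* An agent surrounded by the coalition exposes its true gradient at each of its queries.

A vertex cut that isolates no good agent is much less damaging. An adversary holding the obfuscated functions would obtain each group's entire sum [1]. The execution identifies only the gradient and Hessian of that sum at one point.

## 5 Conclusion

Function sharing protects more than its zero-sum structure suggests, because masks cancel only where they are evaluated together. With Matérn masks and connected good agents, an execution is compatible with every instance that has the same minimizer. Its law, up to equivalence, is determined exactly by that minimizer and the aggregate Hessian there. Two questions remain open: how large the constant $\Gamma$ in Theorem 2 must be, and whether non-Gaussian masks can hide the Hessian as well.
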